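# The Distribution of Elemental Hypotheses over a Grassmann Manifold Determines the Data

Claude

*Autonomous unpublished manuscript*

**Abstract** Motion segmentation by nonlinear mean shift replaces the data by hypotheses, such as the subspaces spanned by random elemental subsets, and clusters these on a manifold. We ask how much this replacement loses. Let $\mu$ be any Borel probability measure on a real projective space which is not carried by a $k$-dimensional linear subspace. We prove that the distribution of the span of $k$ independent samples from $\mu$, with degenerate samples discarded, determines $\mu$. No density, moment or general position assumption is needed, and the linearized map is injective as well. The proof combines a negative correlation inequality for the points spanning a given hyperplane with a uniqueness theorem for radial projections. As a consequence, for all but countably many bandwidths, the Gaussian mean shift vector field of the exact hypothesis distribution determines $\mu$.

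**Keywords** Mean shift · Elemental subsets · Grassmann manifolds · Identifiability

## 1 Introduction

Estimating a model by fitting many minimal samples and finding where the fits accumulate is the principle of the randomized Hough transform (Xu et al. 1990). Tuzel et al. (2005) located the accumulation points by mean shift on a Lie group, and Subbarao and Meer (2009) developed the method for Riemannian manifolds. In their multi-body factorization, every triple of feature trajectories spans a three-dimensional subspace. These subspaces are clustered on a Grassmann manifold, and the modes are reported as motions. A related use of the hypothesis space is made in Korman and Litman (2018).

The clustering stage of this method never sees the data. It is therefore natural to ask whether two different scenes can produce the same distribution of hypotheses. If they could, no choice of metric, kernel or bandwidth would tell them apart.

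As an example, draw two independent points from a distribution in the plane and keep only the line through them. If the distribution lies on a line, the same line is obtained every time, and the positions along it are lost. We show that this is the only exception, and that the same is true in every dimension. Once any mass lies off the subspace, the hypotheses determine every structure, its weight, the distribution within it and the distribution of the outliers.

We have not found this question in the literature. For centered Gaussian data the hypotheses follow a known parametric family, from which the covariance can be estimated up to scale (Chikuse 2003; Auderset et al. 2008). For finite or smooth data, tools from matroid theory and convexity apply, and Sect. 3 explains why they do not reach general distributions. Our contributions are the following.

- The hypothesis distribution on $\mathbf G_{n,k}$ determines every distribution on projective space which is not carried by a $k$-dimensional subspace (Theorem 4). The linearized statement also holds (Theorem 3).
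- Given the hyperplane they span, two points of an elemental subset are negatively correlated, for every data distribution (Theorem 1).
- A signed measure is zero if its radial projections vanish from almost every point of a dominating measure which is not carried by a line (Theorem 2).

These results concern exact distributions and subspace hypotheses. We give no finite sample rates, and we do not treat solvers with several roots, such as the five-point method.

Section 2 defines the hypothesis distribution and Sect. 3 reviews the closest earlier results. The theorems are stated in Sect. 4 and applied in Sect. 5. Their proofs are in the Appendix.

Throughout, a linear subspace is identified with the set of projective points it contains. Measures are Borel, and they are finite unless called Radon.

## 2 Elemental Subsets

### 2.1 The Hypothesis Distribution

Let $\mathbf G_{n,k}$ be the manifold of $k$-dimensional subspaces of $\mathbb R^n$, and let $\mathbb P=\mathbb P^{n-1}=\mathbf G_{n,1}$. Data in an affine space are included through homogeneous coordinates. The *rank* of a positive measure $\mu$ on $\mathbb P$ is the least dimension of a linear subspace which carries it.

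Let $I_k\subset\mathbb P^k$ denote the set of linearly independent $k$-tuples of points, where the exponent here means a Cartesian power. If $\mu$ has rank at least $k$, then $\mu^{\otimes k}(I_k)>0$. An *elemental subset* $(X_1,\dots,X_k)$ is drawn from the normalized restriction of $\mu^{\otimes k}$ to $I_k$. Its *hypothesis* is
$$L=\operatorname{span}(X_1,\dots,X_k),$$
and the law of $L$ is denoted by $H_k(\mu)$. For a finite data set, this gives equal weight to all nondegenerate $k$-element subsets.

The law of $X_1$ has a positive bounded density with respect to $\mu$. Hence $H_k(\mu)$ is a point mass exactly when $\mu$ has rank $k$.

For signed measures $\tau_1,\dots,\tau_k$, let $T_k(\tau_1,\dots,\tau_k)$ be the image under the span map of $\tau_1\otimes\dots\otimes\tau_k$ restricted to $I_k$. Let $B_k(\tau_1,\dots,\tau_k)$ be its total mass. Both are symmetric and multilinear, and we write $\mu^j$ for an argument repeated $j$ times. By Fubini's theorem,
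$$B_{k+1}(\tau,\tau_1,\dots,\tau_k)=\int\tau(\mathbb P\setminus\ell)\,dT_k(\tau_1,\dots,\tau_k)(\ell).\tag{1}$$

### 2.2 Projections

The *projection* $\sigma_Y$ of a signed measure $\sigma$ from a subspace $Y$ is obtained by discarding the mass on $Y$ and mapping the rest to the projective space of $\mathbb R^n/Y$. When $Y$ is a point $y$, this is the radial projection from $y$.

We also reduce the dimension by linear maps $A:\mathbb R^n\to\mathbb R^m$ with $m\ge2$. For Lebesgue almost every $A$ the kernel is $|\sigma|$-null, so the image $A\sigma$ is defined. The Cramér–Wold argument gives
$$A\sigma=0\ \text{ for almost every }A\quad\Longrightarrow\quad\sigma=0.\tag{2}$$
Indeed, if $a$ and $b$ are the first two rows of $A$, then $\sigma$ integrates $\exp(i\langle a,x\rangle/\langle b,x\rangle)$ to zero for almost every $(a,b)$. For a suitable fixed $b$, the Fourier transform of $\sigma$ in the chart $\langle b,x\rangle=1$ therefore vanishes.

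## 3 Finite and Smooth Data

If $\mu$ is a vector of weights on a fixed finite set, then $B_k(\mu^k)$ is, up to a factor, the basis generating polynomial of a matroid. Such polynomials are log-concave (Anari et al. 2019; Brändén and Huh 2020), and strictly so for simple matroids of rank at least two (Murai et al. 2021). By (1), the hypothesis distribution determines the gradient of $B_{k+1}$ up to scale. Uniqueness among positive weights on that set follows. Neither strictness nor uniqueness passes to weak limits, so this does not settle the general case.

If $n=k+1$ and $\mu$ has a density $\omega$, the Blaschke–Petkantschin formula (Schneider and Weil 2008) shows that $H_k(\mu)$ has a density at $\ell$ proportional to
$$\int_{\ell\times\dots\times\ell}|\det(x_1,\dots,x_k)|\prod_{i}\omega(x_i)\,dx_i .\tag{3}$$
This is the volume of a zonoid, up to a constant, so the Alexandrov–Fenchel inequality applies on each hyperplane. For singular measures there is no such formula.

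Formally, $H_k(\mu)$ is also the complex Monge–Ampère measure of the function $\int\log|\langle\cdot,x\rangle|\,d\mu(x)$ on the complexified dual space. Uniqueness for the Monge–Ampère equation goes back to Calabi (1957). Dinew (2009b) proved it for potentials whose measure vanishes on pluripolar sets, using a pointwise inequality which can fail without that assumption (Dinew 2009a). A single atom violates the assumption, and a noise-free motion produces an atom of $H_k(\mu)$.

We borrow from Dinew (2009b) the plan of combining pointwise concavity with equality of total masses. The inequality and its equality case are proved here by different, real variable methods, which need no regularity.

## 4 Theoretical Properties of the Hypothesis Distribution

Call a symmetric law of $(X_1,\dots,X_k)$, $k\ge2$, *repulsive* if
$$\operatorname{Cov}\big(f(X_1),f(X_2)\big)\le0\tag{4}$$
whenever $f(X_1)$ is square integrable. On $\mathbb P$ it is enough to check (4) for a countable dense set of continuous functions. We use this without comment to combine null sets.

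**Theorem 1** *Let $k\ge2$, $n=k+1$, and let $\mu$ have rank at least $k$. For $H_k(\mu)$-almost every hyperplane $\ell$, the law of $(X_1,\dots,X_k)$ given $L=\ell$ is repulsive.*

Rank exactly $k$ is allowed. The theorem therefore also applies to elemental subsets of size $n$ in $\mathbb R^n$, where $L$ is constant, by regarding $\mathbb R^n$ as a hyperplane in $\mathbb R^{n+1}$.

The proof magnifies the hypothesis distribution near a typical hyperplane. In the plane, the limit is a product measure in several coordinate systems at once, and this leaves only three forms for the conditional law. The rigidity is of the same kind as in the Darmois–Skitovich theorem. The passage to larger $k$ is the spectral descent argument of Oppenheim (2018), which also appears in Shenfeld and van Handel (2019).

**Theorem 2** *Let $\mu$ have rank at least three and let $\sigma\ll\mu$ be a signed measure. If $\sigma_y=0$ for $\mu$-almost every $y$, then $\sigma=0$.*

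Classical uniqueness theorems for point source X-rays place the sources outside the convex hull of the object (Hamaker et al. 1980). Here the sources may lie on the object itself, which may be singular and have infinite logarithmic energy. The law of sines shows that the logarithmic potential of $\sigma$ is constant $|\sigma|$-almost everywhere.

**Theorem 3** *Let $1\le k<n$ and let $\mu$ have rank greater than $k$. If $f\in L^2(\mu)$ and $\mathbb E[f(X_1)\mid L]=0$, then $f=0$ $\mu$-almost everywhere.*

For bounded $f$, the score of the family $H_k((1+\theta f)\mu)$ at $\theta=0$ is $k(\mathbb E[f(X_1)\mid L]-\mathbb Ef(X_1))$. Thus the hypotheses carry positive Fisher information about every nonconstant bounded perturbation. By (3), Theorem 3 includes the injectivity of a family of weighted Radon transforms. For general smooth positive weights, injectivity is false (Boman 1993).

Our main result is the following.

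**Theorem 4** *Let $1\le k<n$. Let $\mu$ and $\mu'$ be probability measures on $\mathbb P^{n-1}$, with $\mu$ of rank greater than $k$ and $\mu'$ of rank at least $k$. If $H_k(\mu)=H_k(\mu')$, then $\mu=\mu'$.*

### 4.1 Role of the Assumptions

The rank condition in Theorem 4 is necessary, since for $k\ge2$ all measures of rank $k$ on one subspace give the same point mass.

It also matters that the $k$ points come from the same distribution. For $c>0$, take the planar points $(c,U)$ and $(-1/c,V)$, where $U$ and $V$ are independent centered Gaussians with variances $1+c^2$ and $1+c^{-2}$. The line through them has independent standard Gaussian slope and intercept, whatever the value of $c$. Stratified sampling can therefore lose information.

Finally, Theorem 1 does not extend to every codimension. Let $k=2$ and let $\mu$ be uniform on $\mathbb P^4$. Given $L$, the difference $\phi_1-\phi_2$ of the angular positions of the two points has density proportional to $|\sin(\phi_1-\phi_2)|^3$. Then $\cos4\phi_1$ and $\cos4\phi_2$ have covariance $3/70>0$. Theorems 3 and 4 hold in all codimensions because they can be reduced to hyperplanes by (2).

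## 5 Applications

### 5.1 Multi-body Factorization

Let $d$ be the Riemannian distance on $\mathbf G_{n,k}$, and write $H=H_k(\mu)$. With a Gaussian profile, the unnormalized kernel density and the mean shift vector of Subbarao and Meer (2009) are
$$F_h(y)=\int e^{-d^2(y,\ell)/2h^2}dH(\ell),\qquad \mathbf m_h(y)=\frac1{F_h(y)}\int e^{-d^2(y,\ell)/2h^2}\log_y(\ell)\,dH(\ell).$$
Cut loci have zero volume, so $\mathbf m_h$ is defined almost everywhere.

**Corollary 1** *Let $1\le k<n$. There is a countable set of bandwidths, depending only on $n$ and $k$, outside which $\mathbf m_h$ determines $\mu$ among probability measures of rank greater than $k$.*

*Proof* The function $F_h$ is positive and Lipschitz, and $\mathbf m_h=h^2\nabla\log F_h$ almost everywhere. So $\mathbf m_h$ determines $F_h$ up to a factor, which is fixed because $\int F_h$ does not depend on $H$.

Smoothing with this kernel is a self-adjoint operator $S_h$ which commutes with $O(n)$. It preserves each of the countably many isotypic components $V$ of $L^2(\mathbf G_{n,k})$. These are finite dimensional, and their sum is dense in the continuous functions. After normalization, $S_h|_V$ tends to the identity as $h\to0$. Hence $\det(S_h|_V)$ is a nonzero analytic function of $h>0$.

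Exclude the zeros of all these determinants. Then the identity $\int\psi F_h=\int S_h\psi\,dH$ determines $H$, and Theorem 4 applies. □

For a finite set of trajectories spanning more than $k$ dimensions, the mean shift field of all elemental subsets thus determines the direction of every trajectory, outliers included.

### 5.2 Affine Motion and Regression

**Corollary 2** *Consider laws of $(p,q)\in\mathbb R^m\times\mathbb R^r$ under which $p$ gives no mass to affine hyperplanes and $q$ is not almost surely an affine function of $p$. Within this class, the law of the affine map fitted to $m+1$ independent samples determines the law of $(p,q)$.*

*Proof* The points $(1,p,q)$ have rank greater than $m+1$, and the span of $m+1$ of them is almost surely the homogenized graph of the fitted map. Apply Theorem 4 with $k=m+1$. □

Some condition on $p$ is needed. Draw both points from the equal mixture of the two distributions in Sect. 4.1, and discard pairs with the same abscissa. The fitted lines then do not reveal $c$.

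## 6 Conclusion

Replacing projective data by the distribution of the subspaces spanned by elemental subsets loses no information, unless a single such subspace contains all the data. This holds for arbitrary distributions, and at all but countably many bandwidths it holds for the Gaussian mean shift field itself.

Two questions remain. The first is how many hypotheses are needed to recover the data to a given accuracy. The second is whether the pooled real roots of the five-point solver, which Subbarao and Meer (2009) cluster on the essential manifold, determine the distribution of the correspondences. Our use of total masses does not extend to that case, since the number of real roots varies.

## Appendix: Proofs

We use two standard facts about a Radon measure $H$ on Euclidean space.

- For every locally integrable function, $H$-almost every point is a Lebesgue point with respect to $H$ and centered balls (Mattila 1995, Chap. 2). This also holds on $\mathbb P^2$, by lifting to the sphere.
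- For $H$-almost every $a_0$ there are $r_j\to0$ and $c_j>0$ such that $c_j$ times the image of $H$ under $a\mapsto(a-a_0)/r_j$ converges vaguely to a nonzero Radon measure (Preiss 1987, Theorem 2.5).

### Proof of Theorem 1

Choose a $\mu$-null hyperplane at infinity, and a point on it which almost surely does not lie in $L$. By Fubini's theorem, almost every choice works. Take this point as the vertical direction. The data are then points $(t,s)\in\mathbb R^{k-1}\times\mathbb R$, and $L$ is almost surely the graph of an affine function $a\in\mathcal A\cong\mathbb R^k$.

Let $\Omega_0$ be the open set of affinely independent tuples $(t_1,\dots,t_k)$. Let $\Omega$ be the set of $k$-tuples of points whose abscissae form a tuple in $\Omega_0$. Interpolation identifies $\Omega$ homeomorphically with $\mathcal A\times\Omega_0$. The law of the elemental subset is proportional to $\mu^{\otimes k}|_\Omega$, and we write it as $H(da)\pi_a(dt)$. We must show that $\pi_a$ is repulsive for almost every $a$.

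Call a probability measure $\pi$ on $\Omega_0$ a *product limit* if there are positive measures $m_j$ on $\mathbb R^{k-1}\times\mathbb R$ and a nonzero Radon measure $\nu$ on $\mathcal A$ such that
$$m_j^{\otimes k}\longrightarrow\nu\otimes\pi\quad\text{vaguely on }\Omega .\tag{5}$$
Every product limit is symmetric.

**Lemma 1** *For $H$-almost every $a_0$, $\pi_{a_0}$ is a product limit.*

*Proof* Take $a_0$ to be a Lebesgue point of $a\mapsto\pi_a(g)$ for all $g\in C_c(\Omega_0)$. A countable dense family of $g$ suffices for this. Assume also that $r_j$, $c_j$ and a limit $\nu$ exist as in the theorem of Preiss.

Let $m_j$ be the image of $\mu$ under $(t,s)\mapsto(t,(s-a_0(t))/r_j)$, multiplied by a constant. The constant can be chosen so that $m_j^{\otimes k}$ integrates $\psi(a)g(t)$ to
$$c_j\int\psi\big((a-a_0)/r_j\big)\,\pi_a(g)\,dH(a).$$
Let $\psi$ be continuous with support in the ball of radius $R$. Replacing $\pi_a(g)$ by $\pi_{a_0}(g)$ changes this integral by $o(1)\,c_jH(B(a_0,Rr_j))$, and the last factor is bounded. The limit is therefore $\nu(\psi)\pi_{a_0}(g)$, which proves (5). □

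**Lemma 2** *If $\pi$ is a product limit and $g(t_1)=g(t_2)$ $\pi$-almost surely, then $g(t_1)$ is almost surely constant.*

*Proof* Otherwise there is a Borel set $E$ such that $\pi$ is carried by $E^k\cup(E^c)^k$ and gives mass to both parts. Put $\Pi=\nu\otimes\pi$.

Let $J_i$ act on pairs of $k$-tuples by exchanging the first point of the first tuple with the $i$th point of the second. It preserves $m_j^{\otimes2k}$. By (5), it preserves the restriction of $\Pi\otimes\Pi$ to the open set $O_i=(\Omega\times\Omega)\cap J_i(\Omega\times\Omega)$. The symmetric exchange property of bases, applied to the vectors $(1,t)$, shows that the sets $O_i$ cover $\Omega\times\Omega$.

Consider the pairs whose first tuple has all its abscissae in $E$ and whose second has all its abscissae in $E^c$. They have positive measure in some $O_i$. After applying $J_i$, the first tuple has abscissae in both $E$ and $E^c$. Such pairs form a null set, which is a contradiction. □

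**Lemma 3** *If $k=2$, every product limit is repulsive.*

*Proof* Call $\pi$ a *star* if it is carried by pairs containing a fixed $t_0$. Then $\pi=\frac12(\delta_{t_0}\otimes\gamma+\gamma\otimes\delta_{t_0})$ for some probability measure $\gamma$. The covariance in (4) equals $-\frac14(f(t_0)-\gamma(f))^2$, so stars are repulsive.

Suppose that the $m_j$ are not uniformly bounded on some compact set. By repeated subdivision, there are a point $(t_0,s_0)$ and a subsequence such that $m_j(U)\to\infty$ for every neighborhood $U$ of this point. Any point with abscissa different from $t_0$ has a compact neighborhood $V$ with $U\times V\subset\Omega$ for some compact such $U$. Since $m_j(U)m_j(V)$ is bounded, $m_j(V)\to0$. By (5), $\pi$ is a star.

We may therefore assume that $m_j$ converges vaguely to a Radon measure $m$, so that $m\otimes m=\nu\otimes\pi$ on $\Omega$. Disintegrate $m=\lambda(dt)\,m_t(ds)$, where $\lambda$ is a probability measure and the $m_t$ are nonzero Radon measures. This is done by first multiplying $m$ by a positive continuous integrable function.

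Since $\nu\neq0$, we have $\pi=\kappa\,\lambda\otimes\lambda$ for some density $\kappa$. Let $\nu_{t,t'}$ be the image of $\nu$ under $a\mapsto(a(t),a(t'))$. Uniqueness of disintegration gives, for almost every pair $t\ne t'$,
$$m_t\otimes m_{t'}=\kappa(t,t')\,\nu_{t,t'},\qquad0<\kappa(t,t')<\infty.\tag{6}$$

If $\lambda$ is carried by two points, $\pi$ is a star. Otherwise, choose distinct $t_1,t_2,t_3$ such that (6) holds for all three pairs. Write $n_i=m_{t_i}$ and $S_i=\operatorname{supp}n_i$. There are nonzero $\alpha,\beta$ with $a(t_3)=\alpha a(t_1)+\beta a(t_2)$ for all $a\in\mathcal A$.

By (6), $n_1\otimes n_3$ is a constant $c$ times the image of $n_1\otimes n_2$ under $(u,v)\mapsto(u,\alpha u+\beta v)$. Hence
$$n_3=c\,(v\mapsto\alpha u+\beta v)_*n_2$$
for $n_1$-almost every $u$, and by continuity for every $u\in S_1$. So $n_3$ is invariant under translation by the elements of $\alpha(S_1-S_1)$. Exchanging the indices 1 and 2 shows that $n_3$ is a multiple of the image of $n_1$ under an affine map of slope $\alpha$. Thus $S_3-S_3=\alpha(S_1-S_1)$.

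It follows that $n_3$ is invariant under all differences of points of its own support. It is therefore a Haar measure on a coset of a closed subgroup of $\mathbb R$. The measures $n_1$ and $n_2$ are multiples of affine images of $n_3$. By (6), $\nu$ is a multiple of a point mass, of counting measure on a translated planar lattice, or of Lebesgue measure.

In the first case, taking total masses in (6) gives $\kappa(t,t')=w(t)w(t')$ for almost all $t\ne t'$, where $0<w<\infty$.

In the other two cases, $\nu$ has an asymptotic density $e>0$ on large parallelograms. The set $\{a:|a(t)|\le R,\ |a(t')|\le R\}$ has area $4R^2/|t-t'|$. With $w_R(t)=m_t([-R,R])/(2R\sqrt e)$, (6) gives
$$w_R(t)w_R(t')\longrightarrow\kappa(t,t')/|t-t'|\qquad(R\to\infty).$$
Almost every $t$ belongs to a distinct triple whose three pairs satisfy this. Hence $w_R(t)$ has a positive finite limit $w(t)$.

In all cases
$$\pi(dt,dt')=D(t,t')\,w(t)w(t')\,\lambda(dt)\lambda(dt'),\qquad D=1_{t\ne t'}\ \text{ or }\ D=|t-t'|.$$
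Let $\tau$ be a compactly supported signed measure of total mass zero. Then $\iint D\,d\tau\,d\tau$ equals $-\sum_t\tau(\{t\})^2$ or $-2\int\tau((-\infty,u])^2du$ respectively, and so is nonpositive.

Let $\lambda_N$ be $w\lambda$ restricted to $\{|t|\le N,\ w\le N\}$. On bounded functions, define $Q(f,g)=\iint D(t,t')f(t)g(t')\,d\lambda_N\,d\lambda_N$. This form is nonpositive on the kernel of the functional $f\mapsto\int f\,d\lambda_N$, so it is not positive definite on any two-dimensional space. Since $Q(1,1)\ge0$, we get $Q(f,f)Q(1,1)\le Q(f,1)^2$. Letting $N\to\infty$ proves (4) for bounded $f$, and the general case follows by approximation. □

**Lemma 4** *Let $0\le j\le k-2$, and suppose that Theorem 1 holds for subsets of size $k-j$. Put $Z=(X_3,\dots,X_{j+2})$, which is empty if $j=0$. Then the law of $(X_1,X_2)$ given $(L,Z)$ is almost surely repulsive.*

*Proof* Condition on $Z$, and let $Y$ be its span. The projections $\bar X_i$ from $Y$ of the remaining points form an elemental subset of size $k-j$ for $\mu_Y$. Their span is $L/Y$, in a space of dimension $k-j+1$.

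Given these projections, the remaining points are independent, and each has the law of $\mu$ conditioned on its own projection. For bounded $f$, let $\bar f$ be its conditional mean under $\mu$ given the projection from $Y$. Then
$$\operatorname{Cov}(f(X_1),f(X_2)\mid L,Z)=\operatorname{Cov}(\bar f(\bar X_1),\bar f(\bar X_2)\mid L/Y,Z)\le0.\qquad\square$$

We now prove Theorem 1 by induction on $k$. Lemmas 1 and 3 give the case $k=2$.

Let $k\ge3$ and fix a typical $\ell$. Under the conditional law given $L=\ell$, define $(Rf)(x)=\mathbb E[f(X_2)\mid X_1=x]$. This is a self-adjoint contraction on $L^2$ of the marginal. Lemma 4 with $j=1$, averaged over $X_3$, gives
$$\langle f,Rf\rangle=\mathbb E\,f(X_1)f(X_2)\le\mathbb E\big(\mathbb E[f(X_1)\mid X_3]\big)^2=\langle f,R^2f\rangle .$$
Hence the spectrum of $R$ lies in $[-1,0]\cup\{1\}$.

If $Rf=f$, then $\mathbb E(f(X_1)-f(X_2))^2=0$, and $f$ is constant by Lemmas 1 and 2. So $R\le0$ on functions of mean zero, which is (4). □

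### Proof of Theorem 2

For almost every $A:\mathbb R^n\to\mathbb R^3$, the measure $A\mu$ has rank three and $A\sigma\ll A\mu$. For $y\notin\ker A$, the measure $(A\sigma)_{Ay}$ is an image of a restriction of $\sigma_y$. By (2), we may therefore assume $n=3$. Suppose that $\sigma\ne0$, and put $\rho=|\sigma|$.

*Step 1: Atoms and lines.* Let $s=\sigma(\mathbb P)$. The total mass of $\sigma_y$ is $s-\sigma(\{y\})$, so $\sigma(\{y\})=s$ for $\mu$-almost every $y$. If $s\ne0$, then $\mu$ consists of finitely many atoms, say $N\ge3$, and $s=Ns$, which is impossible. Thus $\sigma$ has total mass zero and no atoms.

The measure $\rho$ is not carried by a line. If it were, we could choose $y$ off that line with $\sigma_y=0$, and projection from $y$ is injective on the line.

Call a pair $(x,z)$ *free* if $x\ne z$ and the line $xz$ is $\rho$-null. We claim that a Borel function which takes equal values at $\rho\otimes\rho$-almost every free pair is $\rho$-almost everywhere constant.

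Only countably many lines have positive mass, and their intersections form a null set. A point on none of these lines forms a free pair with every other point, which proves the claim if such points have positive mass. Otherwise there are at least two lines of positive mass. Almost every pair taken from two different ones is free, and the claim again follows.

*Step 2: Truncated potentials.* Let $\delta(x,y)=|x\times y|$ for unit representatives, and let $\Lambda_p(r)=1-r^p$ for $0<p\le1$. Define
$$u_p(x)=\frac1p\int\Lambda_p(\delta(x,y))\,d\sigma(y)=\int_0^1\sigma(\{y:\delta(x,y)\le r\})\,r^{p-1}dr,\tag{7}$$
and define $v_p$ in the same way from $\rho$. Since $\rho$ is not carried by a line, $v_p>0$. As $p\downarrow0$,
$$v_p(x)\uparrow v(x)=-\int\log\delta(x,y)\,d\rho(y).$$

Where $v(x)<\infty$, $u_p(x)$ converges to $u(x)=-\int\log\delta(x,y)\,d\sigma(y)$.

At $\rho$-almost every $x$, the ratio of the $\sigma$ and $\rho$ masses of small balls tends to $\varepsilon(x)=\frac{d\sigma}{d\rho}(x)\in\{-1,1\}$. In (7), radii bounded away from zero make a bounded contribution. Hence, for almost every $x$ with $v(x)=\infty$,
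$$u_p(x)/v_p(x)\longrightarrow\varepsilon(x).\tag{8}$$
So $U(x)=\lim_{p\to0}u_p(x)\in[-\infty,\infty]$ exists $\rho$-almost everywhere.

*Step 3: The law of sines.* Let $x\ne z$ satisfy $\sigma_x=\sigma_z=0$. For $y\notin\{x,z\}$, let $a_{xz}(y)$ be the sine of the angle at $x$ between the lines $xy$ and $xz$. Then
$$\delta(x,y)\,a_{xz}(y)=\frac{|\det(x,y,z)|}{\delta(x,z)}=\delta(z,y)\,a_{zx}(y).$$
Apply $\Lambda_p$ to both ends, use $\Lambda_p(rr')=\Lambda_p(r)+\Lambda_p(r')-\Lambda_p(r)\Lambda_p(r')$, and integrate against $\sigma$. The function $\Lambda_p(a_{xz})$ depends only on the projection of $y$ from $x$, so its integral is zero. The same holds for $\Lambda_p(a_{zx})$. We obtain
$$|u_p(x)-u_p(z)|\le\eta_p(x,z)\,v_p(x)+\eta_p(z,x)\,v_p(z),\tag{9}$$
where
$$\eta_p(x,z)=\frac1{p\,v_p(x)}\int\Lambda_p(\delta(x,y))\,\Lambda_p(a_{xz}(y))\,d\rho(y)\in[0,1].$$

Fix $x$, and let $\rho^x$ be the restriction of $\rho$ to the points $z$ for which $(x,z)$ is free. Every line through $x$ is $\rho^x$-null. The integral $\int\Lambda_p(a_{xz}(y))\,d\rho^x(z)$ is a continuous function of the line $xy$, and it decreases to zero as $p\downarrow0$. By Dini's theorem the convergence is uniform in $y$.

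Now $\eta_p(x,z)$ is an average over $y$ with weights that do not depend on $z$. Therefore $\int\eta_p(x,z)\,d\rho^x(z)\to0$. By bounded convergence, $\eta_p\to0$ in $L^1(\rho\otimes\rho)$ on the free pairs. Along some sequence $p\to0$, both coefficients in (9) thus tend to zero at almost every free pair.

Consider such a pair. If $v(x)$ and $v(z)$ are finite, (9) gives $u(x)=u(z)$. By (8) and (9), it is impossible that exactly one is infinite, or that both are infinite with opposite signs $\varepsilon$. So $U(x)=U(z)$, and by Step 1, $U$ is constant $\rho$-almost everywhere.

Both signs of $\varepsilon$ occur on sets of positive measure, because $\sigma(\mathbb P)=0$. By (8) the constant must be finite. Hence, for some real $c$,
$$v<\infty\quad\text{and}\quad u=c\qquad\rho\text{-almost everywhere}.\tag{10}$$

*Step 4: The equilibrium condition.* That (10) forces $\sigma=0$ is a form of the domination principle (see Saff and Totik 1997). We give a proof which does not assume finite energy.

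On $\mathbb P^2$ with curvature one, the Laplacian of $-\log\delta(\cdot,y)$ is $1$ minus $2\pi$ times the unit mass at $y$. Thus $u$ is integrable and $-\Delta u=2\pi\sigma$.

Let $K_t$ be the heat semigroup, and let $u_\pm$ be the potentials of the positive and negative parts of $\sigma$. They are nonnegative and lower semicontinuous, and $K_tu_\pm\le u_\pm+t\rho(\mathbb P)$ everywhere. At a point with $v(x)<\infty$, lower semicontinuity gives $K_t\big[(u_\pm(x)-u_\pm)^+\big](x)\to0$. Together with the upper bound, this gives $K_t|u_\pm-u_\pm(x)|(x)\to0$. By (10), $K_t|u-c|\to0$ $\rho$-almost everywhere as $t\to0$.

The function $w_t=K_tu-c$ is smooth and satisfies $-\Delta w_t=2\pi K_t\sigma$. Multiplying by $\tanh w_t$ and integrating gives
$$\int\frac{|\nabla w_t|^2}{\cosh^2w_t}=2\pi\int K_t(\tanh w_t)\,d\sigma .$$
The integrand on the right is bounded in absolute value by $\min(1,K_{2t}|u-c|)$, so the right side tends to zero. Hence $\nabla\arctan(\sinh w_t)\to0$ in $L^2$.

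Since $w_t\to u-c$ in $L^1$, the function $\arctan(\sinh(u-c))$ is constant up to a set of zero area. So $u$ is constant as a distribution, and $\sigma=0$. This contradiction completes the proof. □

### Proof of Theorem 3

The next two lemmas are measure theoretic versions of steps used for finite matroids by Murai et al. (2021, Lemma 3.7 and Theorem 2.5).

**Lemma 5** *Let $k\ge2$, $n\in\{k,k+1\}$, and let $\mu$ have rank at least $k$. Suppose that $f\in L^2(\mu)$ satisfies $\mathbb E[f(X_1)\mid L]=0$ and $\mathbb E\,f(X_1)f(X_2)=0$. Then $\mathbb E[f(X_1)\mid L,X_2,\dots,X_k]=0$.*

*Proof* We show by induction on $j$ that $f(X_1)$ has mean zero given $L$ and any $j$ of the other points. Assume this for some $j\le k-2$, and let $Z$ be as in Lemma 4.

By that lemma and Theorem 1, the form
$$Q(g,g')=\operatorname{Cov}(g(X_1),g'(X_2)\mid L,Z)$$
is almost surely negative semidefinite. By the induction hypothesis, $Q(f,f)=\mathbb E[f(X_1)f(X_2)\mid L,Z]$. Its expectation is zero, so it vanishes almost surely. The Cauchy–Schwarz inequality gives $Q(f,g)=0$ for all $g$. This says that $\mathbb E[f(X_1)\mid L,Z,X_2]=0$. □

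**Lemma 6** *Let $k\ge2$, let $\mu$ have rank $n=k+1$, and let $\sigma=f\mu$ with $f\in L^2(\mu)$. If*
$$B_{k+1}(\sigma,\mu^k)=B_{k+1}(\sigma^2,\mu^{k-1})=0,\tag{11}$$
*then $B_k(\sigma,\tau_2,\dots,\tau_k)=0$ for all signed measures $\tau_i\ll\mu$.*

*Proof* Apply Lemma 5 to elemental subsets of size $k+1$, whose span is constant. It gives $\sigma(\mathbb P\setminus\operatorname{span}(y_1,\dots,y_k))=0$ for $\mu^{\otimes k}$-almost every tuple in $I_k$.

Fix a typical independent tuple $(y_1,\dots,y_{k-1})$ with span $Y$, and put $s=\sigma(\mathbb P\setminus Y)$. On the projective line of $\mathbb R^n/Y$, we have $\sigma_Y(\{q\})=s$ for $\mu_Y$-almost every $q$. If $s\ne0$, then $\mu_Y$ consists of finitely many atoms. Their number $N$ is at least two, because $\mu$ has full rank. Then $s=Ns$, which is impossible.

So $s=0$. Integrating this over $I_{k-1}$ against $\tau_2\otimes\dots\otimes\tau_k$ proves the lemma. □

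We now prove Theorem 3. The case $k=1$ is trivial, so let $k\ge2$ and put $\sigma=f\mu$. The assumption is equivalent to $T_k(\sigma,\mu^{k-1})=0$.

For almost every $A:\mathbb R^n\to\mathbb R^{k+1}$, the measure $A\mu$ has rank $k+1$. By Fubini's theorem, for almost every $A$, $\mu^{\otimes k}$-almost every independent tuple also remains independent. Dependent tuples always remain dependent. Hence $T_k(A\sigma,(A\mu)^{k-1})$ is the image of $T_k(\sigma,\mu^{k-1})$ under $\ell\mapsto A\ell$. By Jensen's inequality, $A\sigma$ has a density in $L^2(A\mu)$. By (2), we may therefore assume $n=k+1$.

Taking $\tau=\mu$ and $\tau=\sigma$ in (1) gives (11). Lemma 6 gives $B_k(\sigma^2,\mu^{k-2})=0$, that is, $\mathbb E\,f(X_1)f(X_2)=0$. Lemma 5 now gives $\mathbb E[f(X_1)\mid L,X_2,\dots,X_k]=0$. Given $X_2,\dots,X_k$, knowing $L$ is the same as knowing the projection of $X_1$ from their span. Thus $\sigma_Y=0$ for the span $Y$ of almost every independent $(k-1)$-tuple.

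Suppose that this holds for independent $j$-tuples, where $1\le j\le k-1$. Let $Y$ be the span of a typical independent $(j-1)$-tuple. Then $\mu_Y$ has rank $k+2-j\ge3$ and $\sigma_Y\ll\mu_Y$. The projection of $\sigma_Y$ from $\mu_Y$-almost every point vanishes, so $\sigma_Y=0$ by Theorem 2. Descending to the empty tuple gives $\sigma=0$. □

### Proof of Theorem 4

Again let $k\ge2$. The common hypothesis distribution is not a point mass, so $\mu'$ also has rank greater than $k$. As in the previous proof, for almost every $A:\mathbb R^n\to\mathbb R^{k+1}$ the measures $A\mu$ and $A\mu'$ have rank $k+1$ and the same hypothesis distribution. By (2), we may assume $n=k+1$.

Choose positive multiples $\mu_0$ and $\mu_1$ of the two measures such that
$$T_k(\mu_0^k)=T_k(\mu_1^k).\tag{12}$$
Put $\sigma=\mu_1-\mu_0$, $\mu_\theta=\mu_0+\theta\sigma$ and $\bar\mu=\mu_{1/2}$. Write $\sigma=f\bar\mu$, where $|f|\le2$.

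*Step 1: Concavity.* Let $j\in\{k,k+1\}$ and draw elemental subsets of size $j$ from $\bar\mu$. The density of $T_j(\mu_\theta^j)$ with respect to $T_j(\bar\mu^j)$ at $\ell$ is the polynomial
$$q_\ell(\theta)=\mathbb E\Big[\prod_{i=1}^j\big(1+(\theta-\tfrac12)f(X_i)\big)\,\Big|\,L=\ell\Big].$$
It is positive for $0<\theta<1$. For such $\theta$, let $f_\theta=f/(1+(\theta-\frac12)f)$, and let $\mathbb E_\theta$ refer to sampling from $\mu_\theta$. Differentiation gives
$$\frac{q_\ell'}{q_\ell}=j\,\mathbb E_\theta[f_\theta(X_1)\mid L=\ell],\qquad\frac{q_\ell''}{q_\ell}=j(j-1)\,\mathbb E_\theta[f_\theta(X_1)f_\theta(X_2)\mid L=\ell].$$
Apply Theorem 1 to $\mu_\theta$ for every rational $\theta\in(0,1)$. For almost every $\ell$ we get $q_\ell q_\ell''\le(1-1/j)(q_\ell')^2$ at these values, and hence on all of $(0,1)$. So $q_\ell^{1/j}$ is concave on $[0,1]$.

*Step 2: The total mass is constant.* Let $b(\theta)=B_{k+1}(\mu_\theta^{k+1})>0$ and $\beta=b^{1/(k+1)}$. By Step 1 with $j=k+1$, $\beta$ is concave.

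By (1) and (12), $B_{k+1}(\tau,\mu_0^k)=B_{k+1}(\tau,\mu_1^k)$ for every $\tau$. Let $e$ be the common value for $\tau=\sigma$. Then $b'(0)=b'(1)=(k+1)e$. Taking $\tau=\mu_0$ gives $b(0)=b(1)-e$.

Exchanging the two measures if necessary, assume $\beta(1)\ge\beta(0)$. If this inequality were strict, we would have
$$\beta'(1)=\frac{\beta(1)^{k+1}-\beta(0)^{k+1}}{\beta(1)^k}>\beta(1)-\beta(0),$$
contrary to concavity. So $e=0$. The derivative of $\beta$ then vanishes at both endpoints, and $b$ is constant.

Differentiating $b$ once and twice at $\theta=\frac12$ gives (11) for $\bar\mu$. By Lemma 6, $B_k(\sigma,\mu_\theta^{k-1})=0$ for all $\theta$. Thus the total mass $B_k(\mu_\theta^k)$ does not depend on $\theta$.

*Step 3: Equality.* Now take $j=k$ in Step 1. By (12), $q_\ell(0)=q_\ell(1)$ almost everywhere, so concavity gives $q_\ell(\theta)\ge q_\ell(0)$ on $[0,1]$. By Step 2, both sides have the same integral against $T_k(\bar\mu^k)$. Hence, for almost every $\ell$, equality holds at every rational $\theta$, and $q_\ell$ is constant.

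In particular $q_\ell'(\frac12)=0$, which means that $\mathbb E[f(X_1)\mid L]=0$. Theorem 3 gives $f=0$. So $\mu_0=\mu_1$, and after normalization $\mu=\mu'$. □
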